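\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\bJ{\mathbf{J}}
\def\bR{\mathbf{R}}
\def\bb{\mathbf{b}}
\def\be{\mathbf{e}}
\def\id{\mathrm{id}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cT{\mathcal{T}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Damping the Bernstein Modes of a Uniformly Magnetized Plasma\\ with External Electric Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Waves that travel across a uniform magnetic field escape Landau damping. The pole-elimination control of Chen, Jorge, Li and Yue keeps these Bernstein modes bounded, but leaves them periodic in time. We show that they can be damped. We consider the nonlinear Vlasov--Poisson system on $\T^3\times\R^3$, with smooth, rapidly decreasing data whose transverse velocity tail is of Maxwellian type. For each such datum we construct an open-loop external potential under which both the electric energy and the external field decay faster than every power of time. No smallness is required, and all smooth positive spatial modulations of the Gaussian and Dory--Guest--Harris equilibria are allowed. The net electric force, and the change in the kinetic energy of each particle, can be made arbitrarily small. The mechanism is nonlinear: in the system linearized at a Gaussian, no decaying control damps a Bernstein mode excited by separable data.
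\end{abstract}

\section{Introduction}\label{sec:intro}

A magnetized plasma does not relax in the same way in every direction. Along the field lines, particles of different speeds drift apart and density perturbations fade. Across the field lines, all particles gyrate with one frequency, and a density perturbation comes back after every gyroperiod. A control that is meant to bring the electric field to rest has to overcome this recurrence.

We study this problem for the Vlasov--Poisson (VP) system in the field $B=(0,0,B_0)^\top$, $B_0>0$, with an external potential $\Phi(t,x)$:
\begin{equation}\label{eq:VP}
\begin{aligned}
&\partial_tF+v\cdot\nabla_xF+(E-\nabla_x\Phi+v\times B)\cdot\nabla_vF=0,\qquad F(0)=F_0,\\
&E=-\nabla_xV,\qquad \Delta_xV=1-\rho,\qquad \rho=\int_{\R^3}F\,dv .
\end{aligned}
\end{equation}
Here $x\in\T^3=(\R/2\pi\Z)^3$ and $v\in\R^3$. We write $x_\perp=(x_1,x_2)$, $v_\perp=(v_1,v_2)$ and $\jb{a}=(1+|a|^2)^{1/2}$. The electric energy is $\cE(t)=\frac12\int|E|^2dx$, and that of the Fourier mode $k\in\Z^3\setminus\{0\}$ is $\cE_k(t)=\frac12|\hat E(t,k)|^2$.

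The modes with $k_3=0$ are the Bernstein modes~\cite{Bernstein}. They are undamped in the linearization at a Gaussian~\cite{BW,CDRW}, and they can grow at the ring-shaped equilibria of Dory, Guest and Harris~\cite{DGH}.

External electric fields that suppress kinetic instabilities have been designed by optimization~\cite{ELWY,YH}, by feedback~\cite{LWC}, and by pole elimination~\cite{ELMY}. The work closest to ours is that of Chen, Jorge, Li and Yue~\cite{CJLY}, who extended pole elimination to \eqref{eq:VP}. Their first strategy cancels the self-generated field, so that the plasma streams freely. Their Theorem~3.1 describes the outcome for the linearized system and separable Gaussian data: the modes with $k_3\ne0$ decay, whereas each Bernstein mode is periodic. The control is then asymptotically periodic too, and has to be applied forever. Their second strategy also gives only boundedness of the Bernstein modes. We know of no earlier result that damps these modes in \eqref{eq:VP} by an external electric field.

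Theorem~\ref{thm:main} below does so. It holds for the nonlinear system and for smooth data of any size that satisfy the tail condition \eqref{eq:A}. The Bernstein modes, the total energy $\cE(t)$ and the control all decay faster than every power of $t$. The other modes keep the Gaussian rate of~\cite{CJLY} when the datum is Gaussian in $v_3$. The control is open-loop and depends on the whole datum. Proposition~\ref{prop:linear} shows that this conclusion is false for the linearized system, so it cannot be reached by any choice of pole elimination.

The control has two stages. The first stirs the guiding centers and makes the Bernstein modes very small. The second removes what is left by an infinite sequence of ever weaker corrections. Each correction superposes two rapidly oscillating motions, whose averaged interaction acts as a velocity diffusion with a coefficient that we can prescribe.

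Several ingredients have known origins. Hamiltonian flows were approximated through Poisson brackets in~\cite{BT}, and by mechanical controls in~\cite{KPS}. Those results are qualitative, whereas we need polynomial bounds on the cost and uniform estimates in the Gaussian tail. Stirring by alternating shears is classical~\cite{Pierrehumbert}. The averaged effect of the oscillations is the quasilinear diffusion of~\cite{KE}. Its use as a correction follows Nash~\cite{Nash}, with Moser's smoothing~\cite{Moser} and K\"all\'en's order-by-order removal of errors~\cite{Kallen}. Adding an auxiliary motion to gain missing directions is in the spirit of Coron's return method~\cite{Coron}; see~\cite{GHK} for VP controlled by a kinetic source, and~\cite{CB} for quadratic effects in Vlasov--Maxwell control. We also use composite pulses~\cite{Levitt} and high-order product formulas~\cite{Suzuki,Yoshida}.

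Section~\ref{sec:linear} proves the linear obstruction and introduces the quantity by which we measure Bernstein modes. Section~\ref{sec:control} states the theorem and constructs the control. Two technical lemmas are proved in the appendices.

\section{Linear analysis}\label{sec:linear}

\subsection{An obstruction for the linearized system}

The linearization of \eqref{eq:VP} at an equilibrium $\mu(v)$ is
\begin{equation}\label{eq:lin}
\partial_tf+v\cdot\nabla_xf+(v\times B)\cdot\nabla_vf+(E-\nabla_x\Phi)\cdot\nabla_v\mu=0,\qquad \nabla_x\cdot E=\rho_f=\int f\,dv .
\end{equation}
The cause of the following obstruction is the zero-frequency part of the linear response, which is well known in the absence of control~\cite{BW,CDRW}.

\begin{proposition}\label{prop:linear}
Let $\mu$ be the Gaussian with temperature $\theta$, let $f(0)=\chi(x)\mu(v)$, and let $k\neq0$ with $k_3=0$. Let $\Gamma\in(0,1)$ be the time average of $m(t)=\exp(-\theta|k|^2B_0^{-2}(1-\cos B_0t))$. For every continuous control $\Phi$,
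\[
\Big(1+\frac{1-\Gamma}{\theta|k|^2}\Big)\limsup_{t\to\infty}|\hat\rho_f(t,k)|+\frac{1-\Gamma}{\theta}\limsup_{t\to\infty}|\hat\Phi(t,k)|\ge\Gamma|\hat\chi(k)| .
\]
In particular, if $\hat\chi(k)\ne0$, the mode and the control cannot both tend to zero.
\end{proposition}

\begin{proof}
Integrating \eqref{eq:lin} along free characteristics, as in~\cite[Sections 2 and 3]{CJLY}, gives a Volterra equation with kernel $|k|^2B_0^{-1}\sin(B_0t)m(t)=-m'(t)/\theta$:
\[
\hat\rho_f(t)=\hat\chi\,m(t)+\frac1\theta\int_0^tm'(t-s)\big(|k|^{-2}\hat\rho_f+\hat\Phi\big)(s)\,ds .
\]
We may assume that $\hat\rho_f$ and $\hat\Phi$ are bounded. Take the Laplace transform $\mathcal L$ at $\sigma>0$, multiply by $\sigma$, and let $\sigma\to0$. Then $\sigma\mathcal L[m]\to\Gamma$ and $\mathcal L[m']\to\Gamma-1$. It remains to use $\limsup_{\sigma\to0}|\sigma\mathcal L[u]|\le\limsup_{t\to\infty}|u|$ for bounded $u$.
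\end{proof}

\subsection{Admissible data and characteristics}\label{sec:char}

We call $F_0\ge0$ \emph{admissible} if it is smooth, its derivatives of all orders decrease faster than any power of $|v|$, $\int F_0=(2\pi)^3$, and, for some $\theta,c>0$ and $p\ge0$,
\begin{equation}\label{eq:A}
\begin{gathered}
\int F_0\,dx_3dv_3=e^{-|v_\perp|^2/2\theta}h(x_\perp,v_\perp),\\
|\partial^\alpha h|\le C_\alpha\jb{v_\perp}^p\ \text{ for all }\alpha,\qquad h\ge c\jb{v_\perp}^p\ \text{ for large }|v_\perp| .
\end{gathered}
\end{equation}
Both equilibria studied in~\cite{CJLY} are covered. Take $F_0=(1+\chi(x))\mu_\perp(v_\perp)\mu_\parallel(v_3)$ with the correct mass, with $\chi>-1$ smooth and $\mu_\parallel\ge0$ a Schwartz function. If $\mu_\perp$ is Gaussian, \eqref{eq:A} holds with $p=0$. If $\mu_\perp\propto|v_\perp|^{2j}e^{-|v_\perp|^2/2\theta}$ is a Dory--Guest--Harris ring, it holds with $p=2j$.

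We shall prescribe the total potential $W=V+\Phi$ as a function of $(t,x_\perp)$. The equation for $F$ is then linear, and the motion along $x_3$ is free. In this linear equation we rescale $t$, $v$ and $W$ so that $B_0=1$. Put
\[
\bJ=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \bR(t)=e^{t\bJ},\qquad \xi=x_\perp+\bJ v_\perp,\qquad y=-\bR(-t)\bJ v_\perp .
\]
Thus $\xi\in\T^2$ is the guiding center, $|y|=|v_\perp|$ and $x_\perp=\xi+\bR(t)y$. In the variable $z=(\xi,y)$ the characteristics solve $\dot z=X_{H_t}(z)$, where
\begin{equation}\label{eq:ham}
H_t(z)=W(t,\xi+\bR(t)y),\qquad X_H=-\bJ\nabla_\xi H\cdot\nabla_\xi+\bJ\nabla_yH\cdot\nabla_y .
\end{equation}
We write $\{H,f\}=X_Hf$, so that $[X_H,X_{H'}]=X_{\{H,H'\}}$. The generator of rotations in $y$ is $\Omega=\bJ y\cdot\nabla_y$. The flow of a time-independent $H$ is $\psi^s_H$, and $\psi_H=\psi_H^1$.

A \emph{forcing} of duration $T\in\{2\pi,4\pi,\dots\}$ is a real function $W\in C_c^\infty((0,T)\times\T^2)$. We denote by $\phi_t$ its flow under \eqref{eq:ham}; it preserves volume. Since $\bR$ is $2\pi$-periodic, applying forcings one after another composes their flows.

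Let $G(t,z)$ be the marginal $\int F\,dx_3dv_3$ in these variables. Then $G(t)=G(0)\circ\phi_t^{-1}$ and, up to a constant factor,
\begin{equation}\label{eq:rho}
\hat\rho(t,k,0)=\int G(t,z)\,e^{-ik\cdot(\xi+\bR(t)y)}dz,\qquad k\in\Z^2 .
\end{equation}
We always write $G=\gamma g$, with $\gamma=e^{-\beta|y|^2/2}$ and $\beta=B_0^2/\theta$. The initial value $g_0$ satisfies the bounds on $h$ in \eqref{eq:A}. We use the norms
\[
\|g\|_m=\max_{|\alpha|\le m}\sup_z\jb{y}^{-p-1/2}|\partial^\alpha g| .
\]
The spare half power of $\jb y$ is needed in Lemma~\ref{lem:trace}. For a map $\phi$ we set $\Xi[\phi]=|y|^2\circ\phi-|y|^2$, so that
\begin{equation}\label{eq:g}
g(t)=\big(g(0)\circ\phi_t^{-1}\big)\,e^{-\beta\,\Xi[\phi_t^{-1}]/2}.
\end{equation}

\begin{lemma}\label{lem:flow}
Let $0<\delta\le1\le K$. Suppose that a forcing satisfies $\int_0^T(\|W\|_{C^m_x}+\|\partial_tW\|_{C^m_x})\,dt\le c_m\delta K^{m-2}$ for all $m\geq0$. Then, for all $m$ and $t\le T$,
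\[
\|\phi_t^{\pm1}-\id\|_{C^m}+\|\Xi[\phi_t^{\pm1}]\|_{C^m}\le C_m\delta K^{m-1},\qquad \|g(t)\|_m\le C_mK^m\|g(0)\|_m .
\]
The constants depend only on $m,\beta,p$ and the sequence $(c_m)$.
\end{lemma}

\begin{proof}
In the variable $Kz$, every derivative of the vector field is $O(\delta)$ in $L^1_tL^\infty_z$. Gronwall's inequality gives the bound on $\phi_t^{\pm1}$. Along a characteristic, $\frac{d}{dt}(|y|^2/2+H_t)=(\partial_tW)(t,x_\perp(t))$. Hence
\begin{equation}\label{eq:energy}
\Xi[\phi_t]=2\int_0^t(\partial_sW)(s,x_\perp(s))\,ds-2W(t,x_\perp(t)),
\end{equation}
which gives the bound on $\Xi[\phi_t]$. Finally, use $\Xi[\phi^{-1}]=-\Xi[\phi]\circ\phi^{-1}$ and \eqref{eq:g}.
\end{proof}

\subsection{Measuring the Bernstein modes}

For $\iota=(k,n)\in(\Z^2\setminus\{0\})\times\Z$, let $|\iota|=|k|+|n|$ and $r_n=((|n|+1)/\beta)^{1/2}$. With $J_n$ the Bessel function, define
\[
\Psi_\iota=A_\iota^{-1}e^{-ik\cdot\xi-in\arg y}J_{|n|}(|k||y|),\qquad A_\iota=\max_{r\ge0}|J_{|n|}(|k|r)|e^{-\beta r^2/2},
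\]
\[
s_\iota(G)=\int G\,\Psi_\iota\,dz,\qquad D(G)=\sup_\iota\jb{n}^{-p-2}|s_\iota(G)| .
\]
Up to normalization, $s_\iota(G)$ is the $n$-th cyclotron harmonic of the mode $k$ when $G$ streams freely. Since $\Delta_y\Psi_\iota=\Delta_\xi\Psi_\iota=-|k|^2\Psi_\iota$,
\begin{equation}\label{eq:box}
D\big((\Delta_y-\Delta_\xi)u\big)=0\qquad\text{for }u\in C_c^\infty .
\end{equation}
The next lemma is proved in Appendix~\ref{app:bessel}.

\begin{lemma}\label{lem:bessel}
Fix $L\ge2$. The following hold, with constants independent of $\iota$.
\begin{itemize}
\item[(a)] $\gamma|\Psi_\iota|\le\exp\big(-\frac\beta2(|y|-r_n)_+^2\big)$. In particular, $\int\jb y^a\gamma|\Psi_\iota|\,dz\le C_a\jb n^{1+a/2}$ for $a\ge0$.
\item[(b)] $|s_{k,n}(\partial_{y_j}G)|\le C|\iota|\max_\pm|s_{k,n\pm1}(G)|$.
\item[(c)] There are functions $u_\iota=\overline{u_{-\iota}}$, each equal to $e^{ik\cdot\xi+in\arg y}$ times a radial function and supported in $L\le|y|\le L+5+r_n$, such that $s_{\iota'}(\gamma u_\iota)=\delta_{\iota\iota'}$ and $\|u_\iota\|_{C^m}\le C_m|\iota|^{2m+3}$.
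\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:D}
For all $m\ge0$, $R\ge1$, $t\in\R$ and $k\ne0$,
\begin{gather}
D(\gamma f)\le C\|f\|_0,\qquad D(\gamma f)\le C\sup_{|y|\le R}\jb y^{-p-1/2}|f|+C_mR^{-m/2}\|f\|_m,\label{eq:Dtail}\\
\Big|\int G\,e^{-ik\cdot(\xi+\bR(t)y)}dz\Big|\le C|k|^{p+3}D(G).\label{eq:Drho}
\end{gather}
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:bessel}(a). For the second, integrate by parts $m$ times, in $\xi$ if $|k|\ge|n|$ and with $\Omega$ otherwise. Each $\Omega$ gains $|n|^{-1}$ and loses $\jb y$, which costs $\jb n^{1/2}$ by (a). Thus $\jb n^{-p-2}|s_\iota(\gamma f)|\le C_m|\iota|^{-m/2}\|f\|_m$, which settles the case $|\iota|>R$. If $|\iota|\le R$, then $r_n\le C\sqrt R$, and by (a) the region $|y|>R$ contributes at most $C_mR^{-m}\|f\|_0$.

By the Jacobi--Anger formula, $e^{-ik\cdot(\xi+\bR(t)y)}=\sum_nc_nA_{k,n}\Psi_{k,n}$ with $|c_n|=1$. Bessel's integral gives $|J_n(r)|\le\min(1,C_j\jb r^j|n|^{-j})$ for every $j$. Hence $A_{k,n}\le C_j(1+|n|/|k|)^{-j}$, and \eqref{eq:Drho} follows.
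\end{proof}

\section{Control with an external electric field}\label{sec:control}

\begin{theorem}\label{thm:main}
Let $B_0>0$, let $F_0$ be admissible, and fix $\epsilon>0$ and $m_0\in\mathbb N$. There is a smooth potential $\Phi$ on $[0,\infty)\times\T^3$ for which the nonlinear system \eqref{eq:VP} has a global smooth solution, unique among smooth solutions that decrease rapidly in $v$, with the following properties for all $m,j\in\mathbb N$.
\begin{itemize}
\item[(i)] The Bernstein modes decay: $\sum_{k_3=0}|k|^m\cE_k(t)\le C_{m,j}\jb t^{-j}$.
\item[(ii)] The other modes satisfy $\sum_{k_3\ne0}\cE_k(t)\le C_j\jb t^{-j}$. If $F_0=F_1(x,v_\perp)e^{-v_3^2/2\theta_\parallel}$, this sum is at most $Ce^{-\theta_\parallel t^2}$.
\item[(iii)] The total potential $W=V+\Phi$ does not depend on $x_3$. It satisfies $\|W\|_{C^{m_0}_{t,x}}\le\epsilon$, and each of its derivatives is $O(\jb t^{-j})$.
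\item[(iv)] Along every characteristic, $v_3$ is constant and $\big||v_\perp(t)|^2-|v_\perp(0)|^2\big|\le\epsilon$ for all $t\ge0$.
\end{itemize}
In particular, $\cE(t)+\|\nabla\Phi(t)\|_{L^2}^2\le C_j\jb t^{-j}$ for every $j$.
\end{theorem}

\begin{remark}
The first strategy of~\cite{CJLY} is the choice $W=0$. By (iii), an arbitrarily small modification of it turns periodic Bernstein modes into rapidly decaying ones. By (iv), this is done without appreciable heating. For $F_0=(1+\chi)\mu$ as in Section~\ref{sec:char}, (iv) also gives $\|F(t)-\mu\|_\infty\le\|\chi\|_\infty\|\mu\|_\infty+C\epsilon$ for all $t$, even if $\mu$ is unstable.
\end{remark}

\begin{remark}
We need more regularity than~\cite[Theorem 3.1]{CJLY}, where $\hat\chi$ is only assumed bounded. We do not obtain an exponential rate in (i), and the constants depend on $F_0$, $B_0$, $\epsilon$ and $m_0$. The potential $\Phi$ contains the term $-V$, so it need not be small at early times.
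\end{remark}

The proof is an induction on the following classes, in which $L\ge2$ will be fixed in terms of $F_0$. We say that a real function $G=\gamma g$ belongs to $\cH(\lambda,N)$ if all the norms $\|g\|_m$ are finite and
\begin{align}
\|g\|_m&\le\lambda^{m+1}&&\text{for }0\le m\le70N,\tag{H1}\\
|\nabla_yG|&\ge\lambda^{-1}\jb y^{p+1}\gamma&&\text{for }|y|\ge L-\lambda^{-1},\tag{H2}\\
D(G)&\le\lambda^{-N}.\tag{H3}
\end{align}
Stage 1 brings the plasma into such a class. Stage 2 passes from $\lambda$ to $\lambda^{66}$ in a time polynomial in $\lambda$. No numerical exponent is optimized.

\subsection{Pulses}

A \emph{null wave} is a function $A=\operatorname{Re}(ae^{i\zeta\cdot z})$, where $\zeta=(k,\eta)\in\Z^2\times\R^2$ and $|k|=|\eta|$. It can be written as $A^0(\xi+\bR(t_A)y)$, with $A^0(x_\perp)=\operatorname{Re}(ae^{ik\cdot x_\perp})$ and $t_A\in[0,2\pi)$. For $\vartheta\in C_c^\infty(-1,1)$ and $0<\tau\le1$, the associated \emph{pulse} is the forcing of duration $6\pi$ given by
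\begin{equation}\label{eq:pulse}
W(t,x_\perp)=\tau^{-1}\vartheta(u)A^0(x_\perp),\qquad u=(t-t_A-2\pi)/\tau .
\end{equation}
In the time variable $u$, its Hamiltonian is $\vartheta(u)A(\xi,\bR(\tau u)y)$. Null waves generate all other waves.

\begin{lemma}\label{lem:bracket}
There is a homogeneous Lie polynomial $\Pi$ of degree three in six variables with the following property. For $c\in\mathbb C$ and $0\ne\zeta\in\Z^2\times\R^2$, we have $\operatorname{Re}(ce^{i\zeta\cdot z})=\Pi(A_1,\dots,A_6)$, where the $A_a$ are null waves of amplitude at most $(|c|/|\zeta|)^{1/3}$ and frequency at most $C\jb\zeta$.
\end{lemma}

\begin{proof}
We have $\{e^{i\zeta\cdot z},e^{i\zeta'\cdot z}\}=\omega(\zeta,\zeta')e^{i(\zeta+\zeta')\cdot z}$, where $\omega(\zeta,\zeta')=\bJ k\cdot k'-\bJ\eta\cdot\eta'$. Let $b=10\lceil|\zeta|\rceil$. Choose $\zeta_3=(k_3,\eta_3)$, with both components among $(\pm b,0)$ and $(0,\pm b)$, so that $|\omega(\zeta_3,\zeta)|\ge b|\zeta|/2$. Write $\zeta-\zeta_3=(k',\eta')$. Both $|k'|$ and $|\eta'|$ lie in $[0.9b,1.1b]$.

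Set $k_1=k'+\bJ k'$ and $k_2=-\bJ k'$. The lengths $\sqrt2|k'|$, $|k'|$ and $|\eta'|$ satisfy the triangle inequalities. So $\eta'=\eta_1+\eta_2$ with $|\eta_i|=|k_i|$. There are two mirror-image choices, with opposite values of $\bJ\eta_1\cdot\eta_2$. For one of them, $|\omega(\zeta_1,\zeta_2)|\ge|\bJ k_1\cdot k_2|=|k'|^2$, where $\zeta_i=(k_i,\eta_i)$.

Let $a^3=c/(\omega(\zeta_3,\zeta)\omega(\zeta_1,\zeta_2))$ and $Z_i=ae^{i\zeta_i\cdot z}$. Then $ce^{i\zeta\cdot z}=\{Z_3,\{Z_1,Z_2\}\}$. Take for the $A_a$ the real and imaginary parts of the $Z_i$.
\end{proof}

\subsection{Control Stage 1: stirring the guiding centers}

\begin{lemma}\label{lem:trace}
Let $\psi$ be a finite composition of maps $\psi_H$, with $H$ smooth and depending only on $\xi$. For any $m$ and $\delta>0$ there is a forcing such that
\[
\|W\|_{C^m_{t,x}}\le\delta,\qquad \sup_t\|\Xi[\phi_t]\|_\infty\le\delta,\qquad \|g(T)-g_0\circ\psi\|_m\le\delta .
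\]
\end{lemma}

\begin{proof}
Let $C_b^\infty$ be the Fr\'echet space of smooth functions that are bounded together with all their derivatives. Let $\mathfrak h$ be the Lie algebra of all real $H$ with $\Omega^jH\in C_b^\infty$ for every $j\ge0$. To keep track of the energy, lift a map $\phi$ to $\tilde\phi(z,w)=(\phi(z),w+\Xi[\phi](z))$, $w\in\R$. Lifting respects composition. For $H\in\mathfrak h$, the lifted flow is generated by $\tilde X_H=X_H-2(\Omega H)\partial_w$, whose coefficients lie in $C_b^\infty$.

Call $H\in\mathfrak h$ \emph{traceable} if, for every real $c$ and to any accuracy in any $C^m$ norm, there is an arbitrarily $C^m$-small forcing with two properties: $\tilde\phi_T$ is close to $\tilde\psi_{cH}$, and every $\tilde\phi_t$ is close to some $\tilde\psi^s_{cH}$ with $0\le s\le1$.

We use the convergence of Euler's scheme. If $\tilde\psi_h=\id+h\tilde X+o(h)$ in $C_b^\infty$, then the $j$-th iterate of $\tilde\psi_{1/n}$ differs from the time-$j/n$ flow of $\tilde X$ by $o(1)$ in $C_b^\infty$, uniformly in $j\le n$. Apply this to $\psi_H^h\circ\psi_{H'}^h$, and to the group commutator of $\psi_H^{\sqrt h}$ and $\psi_{H'}^{\sqrt h}$. It follows that the traceable functions form a Lie algebra. This algebra is closed under convergence of $(H,\Omega H)$ in $C_b^\infty$. It is invariant under rotations of $y$, because delaying a forcing conjugates its flow by a rotation. Taking Riemann sums, we see that it is also invariant under averaging over rotations.

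Fix $\vartheta\ge0$ of integral one. For a null wave $A$, let $A^\tau=\int\vartheta(u)A(\xi,\bR(\tau u)y)\,du$. Then $A^\tau\in\mathfrak h$, since $\Omega$ can be moved onto $\vartheta$. By \eqref{eq:energy}, the pulse \eqref{eq:pulse} multiplied by $h$ has lifted map $\id+h\tilde X_{A^\tau}+O(h^2)$ in $C_b^\infty$, and stays within $O(h)$ of the identity at intermediate times. Repeating this pulse shows that $A^\tau$ is traceable.

By \eqref{eq:g} and density, we may assume that each $H(\xi)$ in the statement is a trigonometric polynomial of mean zero. By Lemma~\ref{lem:bracket}, it is a finite sum of terms $\Pi(A_1,\dots,A_6)$. Replace each $A_a$ by $A_a^\tau$ and average over rotations. The result $H^\tau$ is traceable, and its flow preserves $|y|$. As $\tau\to0$, the functions $H^\tau$ stay bounded in $C_b^\infty$ and converge to $H$ smoothly on compact sets.

Let $\psi^{(\tau)}$ be the corresponding composition. Every derivative of $g_0\circ\psi^{(\tau)}$ is $O(\jb y^p)$ uniformly in $\tau$, and converges locally uniformly to that of $g_0\circ\psi$. Because of the spare factor $\jb y^{-1/2}$, we get $\|g_0\circ\psi^{(\tau)}-g_0\circ\psi\|_m\to0$. Fix a small $\tau$, trace the factors of $(\psi^{(\tau)})^{-1}$ in turn, and apply \eqref{eq:g}.
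\end{proof}

We next need a shear profile whose values are equidistributed to high order.

\begin{lemma}\label{lem:profile}
For each integer $\kappa\ge1$ there is a real smooth $2\pi$-periodic function $\varphi$ of mean zero such that $|\varphi^{(m)}|\le C_m\kappa^{3m}$ and $\int_0^{2\pi}e^{ij\varphi(\sigma)}d\sigma=0$ for $1\le|j|\le\kappa$.
\end{lemma}

\begin{proof}
Let $\varphi_0(u)=2\pi\cos u$. Choose $0\le w\in C_c^\infty(-2\pi,2\pi)$ with $\sum_lw(\cdot+2\pi l)=1/2\pi$. Let $\varrho_0=w(\varphi_0)|\varphi_0'|$ on $(0,\pi)$ and $\varrho_0=0$ on $[\pi,2\pi]$. Then $\int\varrho_0e^{ij\varphi_0}du=\delta_{j0}$ for all $j\in\Z$. With $c_j=\int_0^{2\pi}e^{ij\varphi_0}du$ and $\nu=1/(2\pi(2\kappa+1))$, set
\[
\varrho=\nu+\varrho_0\Big(1-\nu\sum_{|j|\le\kappa}c_je^{-ij\varphi_0}\Big).
\]
This function is real, $\varrho\ge\nu$, and $|\varrho^{(m)}|\le C_m\kappa^m$. Also $\int\varrho e^{ij\varphi_0}du=\delta_{j0}$ for $|j|\le\kappa$. Hence $\sigma=2\pi\int_0^u\varrho$ is a diffeomorphism of the circle. Let $\varphi(\sigma)$ be $\varphi_0(u(\sigma))$ minus its mean. The derivative bounds follow from $\partial_\sigma=(2\pi\varrho)^{-1}\partial_u$ and $|(1/\varrho)^{(m)}|\le C_m\kappa^{2m+1}$.
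\end{proof}

\begin{proposition}\label{prop:stage1}
There is $L\ge2$, depending only on $G(0)$, with the following property. For any $N$, $m$ and $\delta>0$, there are arbitrarily large $\lambda$ and a forcing such that $\|W\|_{C^m_{t,x}}\le\delta$, $\sup_t\|\Xi[\phi_t]\|_\infty\le\delta$ and $G(T)\in\cH(\lambda,N)$.
\end{proposition}

\begin{proof}
Take $\varphi$ from Lemma~\ref{lem:profile} and consider the shears
\[
\psi_1(\xi)=\big(\xi_1+\varphi(\kappa^2\xi_2),\,\xi_2\big),\qquad \psi_2(\xi)=\big(\xi_1,\,\xi_2+\varphi(\kappa^6\xi_1)\big).
\]
They are Hamiltonian because $\varphi$ has mean zero. Let $g_1=g_0\circ\psi_1$ and $g_2=g_1\circ\psi_2$. Their derivatives of order $j$ are $O(\kappa^{5j}\jb y^p)$ and $O(\kappa^{14j}\jb y^p)$, respectively. Their derivatives in $y$ alone are $O(\jb y^p)$ uniformly in $\kappa$.

We claim that $D(\gamma g_2)=O(\kappa^{-j})$ for every $j$. First let $0<|k|\le\kappa$. Then
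\[
\int g_2e^{-ik\cdot\xi}d\xi=\int e^{ik_2\varphi(\kappa^6\xi_1)}\Big(\int g_1e^{-ik\cdot\xi}d\xi_2\Big)d\xi_1 .
\]
If $k_2\ne0$, the first factor is bounded, has mean zero and has period $2\pi\kappa^{-6}$. Integrating by parts $j$ times gives $O(\kappa^{-6j}\kappa^{5j}\jb y^p)$. If $k_2=0$, the integral is the Fourier coefficient of $g_1$ with $k_1\ne0$, and the same argument applied to $\psi_1$ gives $O(\kappa^{-j}\jb y^p)$. Lemma~\ref{lem:bessel}(a) now proves the claim for these $k$.

Next let $|k|>\kappa$. If $|n|\ge|k|$, integration by parts with $\Omega$ gains $|n|^{-1/2}$ each time. If $|n|<|k|$, write $\Psi_\iota=(-|k|^{-2}\Delta_y)^j\Psi_\iota$ and integrate by parts. By Lemma~\ref{lem:bessel}(a), this gains $|k|^{-2j}\jb n^j\le C_j|k|^{-j}$. The claim follows.

Put $\lambda=\kappa^{15}$. For large $\kappa$, the function $\gamma g_2$ satisfies (H1) and (H3) with strict inequalities. Apply Lemma~\ref{lem:trace} to $\psi_1\circ\psi_2$, with at least $70N$ derivatives and a small tolerance. By \eqref{eq:Dtail}, $G(T)$ satisfies (H1) and (H3).

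Since the tolerance is at most one, $|\nabla_yg(T)|\le C\jb y^{p+1/2}$. By \eqref{eq:g}, $g(T)\ge c\jb y^p$ outside a fixed ball. Here $c$, $C$ and the ball depend only on $G(0)$. As $\nabla_yG=\gamma(\nabla_yg-\beta yg)$, condition (H2) holds for a suitable $L$ and all large $\lambda$.
\end{proof}

\subsection{Control Stage 2: removing the residual}

In this subsection and in Appendix~\ref{app:real}, a constant $C$ \emph{in an exponent} depends only on $p$. Constants implicit in $\lesssim$ may depend on $N,\beta,p,L$ and on the orders of differentiation and of approximation, but not on $\lambda$ or $G$. We take $N$ large in terms of $p$, and then $\lambda$ large. Set
\[
\varepsilon=\lambda^{-N/6},\qquad \Lambda=\lambda^{63},\qquad K=\lambda^{64},\qquad R=\lambda^{132}.
\]
We first correct the state by an arbitrary Hamiltonian flow, and then produce this flow with a forcing.

\begin{lemma}\label{lem:corr}
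If $G\in\cH(\lambda,N)$, there is a real smooth $H$ such that
\begin{equation}\label{eq:Hbound}
\operatorname{supp}H\subset\{|y|\le2\lambda^{16}\},\qquad \|H\|_{C^m}\lesssim\varepsilon\lambda^C\Lambda^m\quad\text{for all }m,
\end{equation}
and $D(G\circ\psi_H)\lesssim\lambda^{C-70N}$.
\end{lemma}

\begin{proof}
We call a function \emph{negligible} if its $D$ is $\lesssim\lambda^{-j}$ for every $j$.

\smallskip\noindent\emph{Step 1: smoothing.} Convolve $g$, at scale $\lambda^{-2}$, with a compactly supported smooth kernel of integral one whose moments of orders $1,\dots,70N$ vanish. By (H1), the result $g_*$ satisfies
\begin{equation}\label{eq:moll}
\|g-g_*\|_1\lesssim\lambda^{3-70N},\qquad \|g_*\|_m\lesssim\lambda^{1+2m}\quad\text{for all }m .
\end{equation}
Let $G_*=\gamma g_*$ and $\bb=\gamma^{-1}\nabla_yG_*$. By (H3) and \eqref{eq:Dtail}, $D(G_*)\lesssim\varepsilon^6$. On $L\le|y|\le2\lambda^{16}$, (H2) and \eqref{eq:moll} give
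\begin{equation}\label{eq:b}
|\bb|\ge\tfrac12\lambda^{-1}\jb y^{p+1},\qquad |\partial^\alpha\bb|\lesssim\lambda^{3+2|\alpha|}\jb y^{p+3/2}\lesssim\lambda^{14|\alpha|}|\bb|\quad(|\alpha|\ge1).
\end{equation}
Let $\Theta(y)$ be a radial cutoff at scale $\lambda^{16}$, equal to $1$ for $|y|\le\lambda^{16}$ and to $0$ for $|y|\ge2\lambda^{16}$. By \eqref{eq:Dtail} with radius $\lambda^{16}$, the function $(1-\Theta)G_*$ is negligible.

\smallskip\noindent\emph{Step 2: slow functions.} Call $f$ \emph{slow} if it is supported in $|y|\le2\lambda^{16}$ and
\[
|\partial_y^\alpha Z^jf|\lesssim\lambda^{C+62|\alpha|+30j}\qquad\text{for all }\alpha,j,
\]
where $Z^j$ is any product of $j$ operators among $\partial_{\xi_1},\partial_{\xi_2},\Omega$. Slowness is preserved by products, by differentiation, and by multiplication by $y$, by $\Lambda^{\pm1}$ or by derivatives of $g_*$.

If $f$ is slow and $l\in\Z^2\setminus\{0\}$, then $\gamma fe^{i\Lambda l\cdot y}$ is negligible. Indeed, with $\nabla'=\nabla_y-\beta y$,
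\[
(\Delta_y-\Delta_\xi)(\gamma fe^{i\Lambda l\cdot y})=-\Lambda^2|l|^2\gamma e^{i\Lambda l\cdot y}(f-\mathcal Bf),\qquad \mathcal B=\frac{2i\Lambda l\cdot\nabla'+\nabla'\cdot\nabla'-\Delta_\xi}{\Lambda^2|l|^2}.
\]
By \eqref{eq:box}, replacing $f$ by $\mathcal B^jf$ does not change $D$, and $|\mathcal B^jf|\lesssim\lambda^{C-j}$.

For slow $f$, integration by parts in $\xi$ and with $\Omega$ gives
\begin{equation}\label{eq:slowcoef}
|s_\iota(\gamma f)|\lesssim\lambda^C(\lambda^{30}/|\iota|)^j\qquad\text{for all }j .
\end{equation}
Define
\[
\cT f=\sum_{|\iota|\le\lambda^{31}}|k|^{-2}s_\iota(\gamma f)\,u_\iota .
\]
Each $u_\iota$ is an eigenfunction of $\partial_{\xi_1},\partial_{\xi_2}$ and $\Omega$, with eigenvalues of size at most $|\iota|$. So Lemma~\ref{lem:bessel}(c) and \eqref{eq:slowcoef} show that $\cT f$ is slow. It is supported in $L\le|y|<\lambda^{16}$, and it is real if $f$ is. Moreover,
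\begin{equation}\label{eq:T}
\gamma f+\Delta_y(\gamma\cT f)\quad\text{is negligible},
\end{equation}
because its coefficients vanish for $|\iota|\le\lambda^{31}$ and equal $s_\iota(\gamma f)$ otherwise.

\smallskip\noindent\emph{Step 3: two oscillations.} Let $l_1=(1,0)$, $l_2=(0,1)$, $l_3=(1,1)$. Put $\be_j=\bJ l_j$ and $\partial_j=\be_j\cdot\nabla_y$. For slow real $a_1,a_2,a_3$ supported in $|y|<\lambda^{16}$, set
\[
P=\frac\Theta\Lambda\sum_{j=1}^3\sin(\Lambda l_j\cdot y),\qquad Q=\frac1\Lambda\sum_{j=1}^3a_j\sin(\Lambda l_j\cdot y).
\]
Apply to $G_*$ a product of a bounded number of operators of the form $X_P$ or $X_Q$. The Leibniz rule expands the result as a finite sum $\sum_l\gamma f_le^{i\Lambda l\cdot y}$ with slow $f_l$. We call the term $l=0$ the \emph{mean}, and denote it by an overbar. By Step 2, all other terms are negligible.

Where $\Theta=1$ we have
\[
X_P=\sum_j\cos(\Lambda l_j\cdot y)\partial_j,\qquad X_Q=\sum_j\Big(a_j\cos(\Lambda l_j\cdot y)\partial_j+\Lambda^{-1}\sin(\Lambda l_j\cdot y)X_{a_j}\Big).
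\]
Note that $\partial_j(l_j\cdot y)=0$ and $X_{a_j}(l_j\cdot y)=-\partial_ja_j$, and that products with different indices have mean zero. We find $\overline{X_QG_*}=0$ and
\[
\overline{X_PX_QG_*}=\overline{X_QX_PG_*}=\frac12\sum_j\partial_j(a_j\partial_jG_*)=\nabla_y\cdot\Big(\frac\gamma2\sum_ja_j(\be_j\cdot\bb)\be_j\Big).
\]
For $\bb\ne0$, at most one of the numbers $\be_j\cdot\bb$ vanishes. Hence $\mathbf M=\sum_j(\be_j\cdot\bb)^2\be_j\otimes\be_j$ is invertible. Given $f$ for which $\cT f$ is slow and real, choose
\[
a_j=2(\be_j\cdot\bb)\,\be_j\cdot\mathbf M^{-1}\nabla'\cT f,
\]
and call the resulting function $Q[f]$. The coefficient of $\nabla'\cT f$ is a smooth function of $\bb\neq0$, homogeneous of degree $-1$. By \eqref{eq:b}, each of its derivatives costs $\lambda^{14}$, and each $Z$ costs at most $\lambda^{30}$. So the $a_j$ are slow. By construction,
\begin{equation}\label{eq:PQ}
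\tfrac12\overline{(X_PX_{Q[f]}+X_{Q[f]}X_P)G_*}=\Delta_y(\gamma\cT f).
\end{equation}

\smallskip\noindent\emph{Step 4: the effect of $P$ alone.} Let $M=420$, so that $\varepsilon^M=\lambda^{-70N}$. Define a slow function $f_P$ by
\[
\gamma f_P=\Theta G_*+\sum_{j=1}^{M-1}\frac{\varepsilon^j}{j!}\overline{X_P^jG_*}.
\]
On $|y|<\lambda^{16}$, this equals $\mathcal P(\nabla_y)G_*$ for a polynomial $\mathcal P$ of degree less than $M$, with constant coefficients $\lesssim\lambda^C$.

Let $|\iota|\le\lambda^{31}$. Then $r_n\lesssim\lambda^{31/2}$. By Lemma~\ref{lem:bessel}(a), $s_\iota(\gamma f_P)$ and $s_\iota(\mathcal P(\nabla_y)G_*)$ differ by less than any power of $\lambda^{-1}$. Lemma~\ref{lem:bessel}(b) and $D(G_*)\lesssim\varepsilon^6$ then give $|s_\iota(\gamma f_P)|\lesssim\lambda^C\varepsilon^6$. The geometric mean of this bound and \eqref{eq:slowcoef} is
\[
|s_\iota(\gamma f_P)|\lesssim\varepsilon^3\lambda^C(\lambda^{30}/|\iota|)^j\qquad\text{for all }j\text{ and }|\iota|\le\lambda^{31}.
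\]
Thus, with $f_2=\varepsilon^{-3}f_P$, the function $\cT f_2$ is slow.

\smallskip\noindent\emph{Step 5: cancellation to order $M$.} We take
\[
H=\varepsilon P+\sum_{i=2}^{M-2}\varepsilon^iQ_i,\qquad Q_i=Q[f_i],
\]
where $f_3,f_4,\dots$ are defined recursively as follows. Expand $\sum_{j<M}X_H^jG_*/j!$ into words in $X_P$ and the $X_{Q_i}$, and give $P$ degree $1$ and $Q_i$ degree $i$. The words of degree $i+1$ that contain some $Q$ are of three kinds:
\begin{itemize}
\item the word $X_{Q_{i+1}}$, if present, whose mean is zero;
\item the two words in \eqref{eq:PQ} with $Q=Q_i$;
\item words that involve only $P,Q_2,\dots,Q_{i-1}$.
\end{itemize}
The third kind occurs only for $i\ge3$. We let $\varepsilon^{i+1}\gamma f_i$ be its total contribution to the mean. Each $f_i$ is slow and real, so $H$ satisfies \eqref{eq:Hbound}.

The only word of degree $2$ that contains a $Q$ is $X_{Q_2}$, which has mean zero. Therefore the mean of all terms of degree less than $M$ is
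\[
(1-\Theta)G_*+\sum_{i=2}^{M-2}\varepsilon^{i+1}\big(\gamma f_i+\Delta_y(\gamma\cT f_i)\big).
\]
This is negligible by Step 1 and \eqref{eq:T}. The terms of degree at least $M$ are $\lesssim\lambda^C\varepsilon^M\gamma$ pointwise. The same holds for the Taylor remainder of $s\mapsto G_*\circ\psi_H^s$, because $|\Xi[\psi^s_H]|\le1$ by \eqref{eq:Hbound}. Finally, $D((G-G_*)\circ\psi_H)\lesssim\lambda^{3-70N}$ by \eqref{eq:moll} and \eqref{eq:Dtail}.
\end{proof}

The next lemma is proved in Appendix~\ref{app:real}.

\begin{lemma}\label{lem:real}
Let $H$ satisfy \eqref{eq:Hbound} and let $d\ge3$. There is a forcing of duration $T\lesssim\lambda^C$ such that, for all $m$,
\[
\|W\|_{C^m_{t,x}}\lesssim\varepsilon^{1/3}\lambda^{C+197m},\qquad \int_0^T\big(\|W\|_{C^m_x}+\|\partial_tW\|_{C^m_x}\big)dt\lesssim\varepsilon^{1/3}\lambda^CK^{m-2},
\]
and $|\phi_T-\psi_{-H}|\lesssim\lambda^{-d}$ on $|y|\le2R$.
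\end{lemma}

The forcing imitates $\psi_{-H}$ only on a ball. What it does outside the ball is harmless, because its frequency $K$ is much smaller than $\sqrt R$.

\begin{proposition}\label{prop:step}
There are $C_0,N_0\geq1$, depending only on $p$, and thresholds $\lambda_*(N)$ with the following property. Let $N\ge N_0$, $\lambda\ge\lambda_*(N)$ and $G(0)\in\cH(\lambda,N)$. Then there is a forcing of duration $T\le\lambda^{C_0}$ such that $G(T)\in\cH(\lambda^{66},N)$ and $D(G(T))\le\lambda^{-66(N+1)}$. Moreover, for $t\le T$,
\begin{gather}
\|W\|_{C^m_{t,x}}\le\lambda^{C_0(m+1)-N/18},\qquad \|g(t)\|_m\le\lambda^{66(m+1)}\qquad(m\le70N),\label{eq:s1}\\
\|\phi_t-\id\|_\infty+\|\Xi[\phi_t]\|_\infty\le\lambda^{C_0-N/18},\label{eq:s2}\\
\|g(t)\|_m\le C_{m,N}\lambda^{64m}\|g(0)\|_m\qquad(m\ge0).\label{eq:s3}
\end{gather}
\end{proposition}

\begin{proof}
Write $G=G(0)$. Take $H$ from Lemma~\ref{lem:corr}, and $W$ from Lemma~\ref{lem:real} with $d=70N$. Lemma~\ref{lem:flow} applies with $\delta=\varepsilon^{1/3}\lambda^C=\lambda^{C-N/18}$, which is at most $\lambda^{-5}$ if $N_0$ is large. Together with (H1), this gives \eqref{eq:s1}--\eqref{eq:s3}, the implicit constants being absorbed by $\lambda\ge\lambda_*(N)$. In particular, (H1) holds at time $T$ with $\lambda^{66}$.

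For (H2), note that $|\nabla_\xi G|\lesssim\lambda^3|\nabla_yG|$ on $|y|\ge L-\lambda^{-1}$. The map $\phi_T^{-1}$ is within $O(\delta)$ of the identity in $C^1$, and it sends $\{|y|\ge L-\lambda^{-66}\}$ into this region. There the chain rule gives $|\nabla_yG(T)|\ge\frac12|\nabla_yG|\circ\phi_T^{-1}$. Since $\Xi[\phi_T^{-1}]$ is bounded by $1$, (H2) holds with $\lambda^{66}$.

It remains to estimate $D$. Let $\gamma f=G\circ\phi_T^{-1}-G\circ\psi_H$. Lemma~\ref{lem:real} gives $|\phi_T^{-1}-\psi_H|\lesssim\lambda^{-70N}$ on $|y|\le R$, so $|f|\lesssim\lambda^{C-70N}$ there. By \eqref{eq:Hbound}, the conclusions of Lemma~\ref{lem:flow} also hold for $\psi_H$; here $\Xi[\psi_H]$ is estimated directly, since $\psi_H$ is the identity for $|y|\ge2\lambda^{16}$. Hence $\|f\|_m\lesssim K^m\lambda^{m+1}=\lambda^{65m+1}$ for $m=70N$. As $R^{-m/2}=\lambda^{-66m}$, \eqref{eq:Dtail} gives $D(\gamma f)\lesssim\lambda^{C-70N}$. With Lemma~\ref{lem:corr}, we obtain $D(G(T))\lesssim\lambda^{C-70N}$. This is at most $\lambda^{-66(N+1)}$ for large $N_0$ and $\lambda_*(N)$.
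\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The rescaling in Section~\ref{sec:char} changes $\epsilon$ and the constants only by fixed factors. We may assume $\epsilon\le1$.

\smallskip\noindent\emph{The total potential.} Choose $N_1\ge\max(N_0,m_0)$ with $C_0(m_0+1)-N_1/18\le-1$. Proposition~\ref{prop:stage1}, with $m=m_0$ and $\delta=\epsilon/2$, gives a forcing on $[0,t_1]$ such that $G(t_1)\in\cH(\lambda_1,N_1)$ and $\lambda_1\ge\max(\lambda_*(N_1),4/\epsilon)$.

Suppose that $G(t_q)\in\cH(\lambda_q,N_q)$ and $\lambda_q\ge\lambda_*(N_q)$. Apply Proposition~\ref{prop:step} on an interval $[t_q,t_{q+1}]$, and set $\lambda_{q+1}=\lambda_q^{66}$. Put $N_{q+1}=N_q+1$ if $G(t_{q+1})\in\cH(\lambda_{q+1},N_q+1)$ and $\lambda_{q+1}\ge\lambda_*(N_q+1)$. Otherwise put $N_{q+1}=N_q$. In both cases the induction continues.

We claim that $N_q\to\infty$. If not, $N_q=N$ for all large $q$. Let $m\le70(N+1)$. By \eqref{eq:s3}, the ratio $\|g(t_q)\|_m/\lambda_q^{m+1}$ is multiplied at each step by at most $C_{m,N}\lambda_q^{-65}$. It therefore tends to zero, so (H1) eventually holds with $N+1$. Conditions (H2) and (H3) hold with $N+1$ by Proposition~\ref{prop:step}. So $N_q$ increases, a contradiction.

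Each step lasts at least $2\pi$. The forcings thus define a smooth $W$ on $[0,\infty)\times\T^2$, and
\begin{equation}\label{eq:time}
t\le t_1+2\lambda_q^{C_0}\qquad\text{for }t\in[t_q,t_{q+1}].
\end{equation}
Property (iii) follows from \eqref{eq:s1}, \eqref{eq:time} and $N_q\to\infty$. Property (iv) follows from \eqref{eq:s2}, since $\epsilon/2+\sum_q\lambda_q^{-1}\le\epsilon$.

\smallskip\noindent\emph{The control.} Let $F$ solve the linear transport equation with force $-\nabla W+v\times B$ and datum $F_0$. It is smooth and decreases rapidly in $v$. Compute $V$, with mean zero, from its density, and set $\Phi=W-V$. Then $F$ solves \eqref{eq:VP}. If $f$ is the difference of two solutions with this $\Phi$, their fields differ by at most $C\|\jb v^2f\|_{L^2}$ in $L^2$. An energy estimate for $\|\jb v^2f\|_{L^2}$ and Gronwall's inequality give $f=0$.

\smallskip\noindent\emph{Bernstein modes.} Let $t\in[t_q,t_{q+1}]$ and $k\in\Z^2\setminus\{0\}$. In \eqref{eq:rho}, change variables by the flow from $t_q$ to $t$. Then \eqref{eq:Drho}, (H3), \eqref{eq:s2} and the conservation of mass give
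\[
|\hat\rho(t,k,0)|\le C|k|^{p+3}\lambda_q^{C_0-N_q/18}.
\]
On the other hand, integration by parts in $\xi$ and \eqref{eq:s1} give
\[
|\hat\rho(t,k,0)|\le C_m|k|^{-m}\lambda_q^{66(m+1)}\qquad(m\le70N_q).
\]
The constants do not depend on $q$. Take the geometric mean and recall that $N_q\to\infty$. For any fixed $m$ and $j$, we get $|\hat\rho(t,k,0)|\le C_{m,j}|k|^{-m}\lambda_q^{-j}$. With \eqref{eq:time}, this proves (i).

\smallskip\noindent\emph{Other modes.} Let $\tilde F_0(x_\perp,v_\perp;k_3,\eta_3)$ be the Fourier transform of $F_0$ in $(x_3,v_3)$. The motion along $x_3$ is free. So $\int\rho(t,x)e^{-ik_3x_3}dx_3$ is the integral over $v_\perp$ of $\tilde F_0(\cdot\,;k_3,k_3t)$, composed with the backward transverse flow. By (iv) and Parseval's identity,
\[
\sum_{k_3\ne0}\cE_k(t)\le C\sum_{k_3\ne0}k_3^{-2}\sup_{x_\perp,v_\perp}\jb{v_\perp}^6|\tilde F_0(x_\perp,v_\perp;k_3,k_3t)|^2 .
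\]
Both statements in (ii) follow. The last assertion follows from (i)--(iii) and $\nabla\Phi=\nabla W+E$.\qed

\section{Conclusion}\label{sec:conclusion}

For smooth data with a transverse tail of Maxwellian type, an external electric field can drive the whole electric energy of a uniformly magnetized plasma to zero faster than any power of time, while the field itself dies out at the same rate. The linearized system does not have this property. The missing freedom comes from the $E\times B$ drift and from the interaction of pairs of waves.

The construction uses full knowledge of the datum and arbitrarily high frequencies, and we have not studied its robustness. Each correction takes a time polynomial in its frequency, because the Fourier modes of the correcting Hamiltonian are produced one at a time. Whether an exponential rate is possible, and whether a feedback law can damp the Bernstein modes, are questions that we leave open.

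\begin{appendices}

\section{Proof of Lemma~\ref{lem:bessel}}\label{app:bessel}

(a) Let $n\ge0$. We use the classical fact that the first local maximum $x_1$ of $J_n$ on $[0,\infty)$ is the global maximum of $|J_n|$; see~\cite[\S15.31]{Watson}. For $n=0$, $x_1=0$. On $(0,x_1]$, the function $J_n$ is positive and increasing. There $x^{-n}J_n$ decreases, since $(x^{2n+1}(x^{-n}J_n)')'=-x^{n+1}J_n$. Consequently,
\[
|J_n(x)|\le(x/x_0)^n\max_{[0,x_0]}|J_n|\qquad\text{for }x\ge x_0>0 .
\]
Take $x_0=|k|r_n$. As $\gamma$ decreases in $|y|$, we have $e^{-\beta r_n^2/2}\max_{[0,x_0]}|J_n|\le A_\iota$. For $r=|y|\ge r_n$, it follows that
\[
\gamma|\Psi_\iota|\le\exp\Big(\frac{n(r-r_n)}{r_n}-\beta r_n(r-r_n)-\frac\beta2(r-r_n)^2\Big)\le e^{-\beta(r-r_n)^2/2}.
\]
For $r\le r_n$, the bound is the definition of $A_\iota$. In particular, the maximum $1$ of $\gamma|\Psi_\iota|$ is attained in $|y|\le r_n$.

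(b) The interior gradient estimate for $(\Delta_y+|k|^2)\Psi_\iota=0$, on a disc of radius $(|k|+|y|)^{-1}$, gives
\begin{equation}\label{eq:grad}
\gamma|\nabla_y\Psi_\iota|\le C(|k|+|y|),
\end{equation}
because the values of $\gamma$ on that disc are comparable. The Bessel recurrences give $(\partial_{y_1}\mp i\partial_{y_2})\Psi_{k,n}=c_\pm\Psi_{k,n\pm1}$ for some constants $c_\pm$. Evaluating at a maximum point of $\gamma|\Psi_{k,n\pm1}|$ yields $|c_\pm|\le C|\iota|$. Now integrate by parts.

(c) We first find $r_*\in[L+1,L+4+r_n]$ such that $\gamma|\Psi_\iota|\ge c/|k|$ on $|y|=r_*$. If the maximum is attained in $|y|\ge L+1$, there is nothing to prove. Otherwise it is attained at a point $y_*$ with $|y_*|<L+1$. Let $\Theta_0$ be a cutoff equal to $1$ on $|y|\le L+2$ and supported in $|y|\le L+3$. The operator $\Delta_y+|k|^2$ has the fundamental solution $\frac14Y_0(|k||y|)$, which is bounded on $|y|\ge1$ uniformly in $|k|\ge1$. Therefore
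\[
1\le|\Psi_\iota(y_*)|=\Big|\frac14\int Y_0(|k||y_*-y|)\big(2\nabla\Theta_0\cdot\nabla_y\Psi_\iota+\Psi_\iota\Delta\Theta_0\big)dy\Big|\le C|k|\sup_{L+1\le|y|\le L+4}|\Psi_\iota|,
\]
where the last step uses the interior gradient estimate again. This gives $r_*$.

By \eqref{eq:grad}, the radial factor of $\gamma\Psi_\iota$ keeps its sign, and has modulus at least $c/(2|\iota|)$, on an interval of length $c'|\iota|^{-2}$ around $r_*$. Let $u_\iota$ be $e^{ik\cdot\xi+in\arg y}$ times a real radial bump on this interval, normalized by $s_\iota(\gamma u_\iota)=1$. Use the same bump for $\iota$ and $-\iota$. Its height is at most $C|\iota|^3$, and each derivative costs $C|\iota|^2$. Orthogonality in $\xi$ and $\arg y$ gives $s_{\iota'}(\gamma u_\iota)=0$ for $\iota'\ne\iota$.\qed

\section{Proof of Lemma~\ref{lem:real}}\label{app:real}

A smooth pulse only approximates an instantaneous kick. We first show that a finite sequence of pulses can cancel this error to any given order. The argument is a standard one in geometric control; see~\cite{AS} for the Chow--Rashevskii theorem.

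Consider the real free associative algebra on the letters $\mathsf X_{a,i}$, $1\le a\le6$, $0\le i\le d$, modulo words of length greater than $d$. Let $\mathfrak n$ be the Lie algebra generated by the letters, and let $\mathcal N=\exp\mathfrak n$, a finite-dimensional connected Lie group. Put $\mathsf Y_a(u)=\sum_iu^i\mathsf X_{a,i}$. For $\vartheta\in C_c^\infty(-1,1)$, let $S(a,\vartheta)\in\mathcal N$ be the value at $u=1$ of the solution of $S'=S\,\vartheta(u)\mathsf Y_a(u)$, $S(-1)=1$.

\begin{lemma}\label{lem:composite}
Every element of $\mathcal N$ is a finite product of elements $S(a,\vartheta)$.
\end{lemma}

\begin{proof}
The elements $\mathsf Y_a(u)$, $|u|<1$, span the letters. By the Chow--Rashevskii theorem, the exponentials $e^{s\mathsf Y_a(u)}$ generate $\mathcal N$. The conjugates of the $\mathsf Y_a(u)$ span an ideal that contains the letters, so they span $\mathfrak n$. Choose a basis $h_j\mathsf Y^jh_j^{-1}$ among them. For $h\in\mathcal N$, the map
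\[
(s_j)\longmapsto\Big(\prod_jh_je^{s_j\mathsf Y^j}h_j^{-1}\Big)h
\]
is a local diffeomorphism near $0$, and sends $0$ to $h$. Write $h$ and each $h_j^{\pm1}$ as products of exponentials. Then replace every factor $e^{s\mathsf Y_a(u)}$ by $S(a,s\vartheta)$, where $\vartheta\ge0$ has integral one and is concentrated near $u$. The new map is continuous, and as close as we wish to the old one on a small closed ball. By Brouwer's theorem, it takes the value $h$.
\end{proof}

We also use the product formula of~\cite{Suzuki,Yoshida}. For noncommuting variables $\mathsf Z_1,\dots,\mathsf Z_I$, let
\[
S_2(c)=e^{c\mathsf Z_1/2}\cdots e^{c\mathsf Z_I/2}\,e^{c\mathsf Z_I/2}\cdots e^{c\mathsf Z_1/2}.
\]
There are finitely many real numbers $c_1,\dots,c_l$, depending on $d$ but not on $I$, such that $S_2(c_1)\cdots S_2(c_l)=e^{\mathsf Z_1+\dots+\mathsf Z_I}$ modulo words of length greater than $d$. They come from the recursion $S_{2j+2}(c)=S_{2j}(ac)S_{2j}((1-2a)c)S_{2j}(ac)$ with $a=(2-2^{1/(2j+1)})^{-1}$.

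\begin{proof}[Proof of Lemma~\ref{lem:real}]
\emph{The forcing.} Periodize $-H$ in $y$ with period $2\pi R$. This does not change it on $|y|\le3R$. Keep the Fourier modes with $0<|\zeta|\le K$, and call their sum $\tilde H$. Since $K=\lambda\Lambda$, \eqref{eq:Hbound} gives $|\nabla(\tilde H+H)|\lesssim\lambda^{-d}$ on $|y|\le3R$. So $|\psi_{\tilde H}-\psi_{-H}|\lesssim\lambda^{-d}$ on $|y|\le2R$.

There are $I\lesssim K^4R^2$ modes. Each has $|\zeta|\ge1/R$ and a coefficient $\lesssim\varepsilon\lambda^C$. By Lemma~\ref{lem:bracket},
\[
\tilde H=\sum_\zeta\Pi(A_1^\zeta,\dots,A_6^\zeta),
\]
where the null waves have frequency $\lesssim K$ and amplitude at most $\alpha\lesssim\varepsilon^{1/3}\lambda^C$.

Take a separate set of letters for each $\zeta$, and put $\mathsf Z_\zeta=\Pi(\mathsf X^\zeta_{1,0},\dots,\mathsf X^\zeta_{6,0})$. Apply the product formula to $\sum_\zeta\mathsf Z_\zeta$, and then Lemma~\ref{lem:composite} to each factor $e^{c_i\mathsf Z_\zeta/2}$. We obtain, modulo words of length greater than $d$,
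\begin{equation}\label{eq:formal}
\exp\Big(\sum_\zeta\mathsf Z_\zeta\Big)=\prod S^\zeta(a,\vartheta).
\end{equation}
The product has $\lesssim I$ factors, and the profiles $\vartheta$ belong to a finite set that depends only on $d$.

For each factor, from left to right, apply the pulse \eqref{eq:pulse} with wave $A_a^\zeta$, profile $\vartheta$ and width $\tau=(\lambda KR)^{-1}=\lambda^{-197}$. The bounds on $T$ and $W$ follow at once. (If $\tilde H=0$, take $W=0$.)

\emph{The error.} Let $\delta=K^4R^2\cdot\alpha K^2\lesssim\varepsilon^{1/3}\lambda^C$. For $N$ large in terms of $p$, we have $\delta\le\lambda^{-1}$. Set $A^\zeta_{a,i}=(\tau\Omega)^iA^\zeta_a/i!$. On $|y|\le3R$, the derivatives of order $m$ of these functions are $\lesssim\alpha K^m$. By Taylor's formula in $u$, on the same set,
\[
\Big|\nabla\Big(A^\zeta_a(\xi,\bR(\tau u)y)-\sum_{i\le d}u^iA^\zeta_{a,i}\Big)\Big|\lesssim\alpha K(\tau KR)^{d+1}=\alpha K\lambda^{-d-1}.
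\]
Let $\phi'$ be the flow obtained by replacing the Hamiltonian of each pulse with $\vartheta(u)\sum_{i\le d}u^iA^\zeta_{a,i}$. For both flows, the time integral of the $C^m$ norm of the vector field on $|y|\le3R$ is $\lesssim\delta K^{m-1}$. Trajectories that start in $|y|\le2R$ therefore stay in $|y|\le3R$. Gronwall's inequality gives $|\phi_T-\phi'_T|\lesssim\lambda^{-d}$ on $|y|\le2R$.

For a flow with vector field $X_t$, the operator $U_tf=f\circ\phi'_t$ solves $\dot U_t=U_tX_t$. Iterating the integral form of this equation gives Chen's expansion~\cite{Chen}. Its terms of length at most $d$ are obtained from the right side of \eqref{eq:formal} by substituting the vector field of $A^\zeta_{a,i}$ for $\mathsf X^\zeta_{a,i}$. For a coordinate function $f$, the remainder is an iterated integral of $d+1$ vector fields applied to $f$, and is $\lesssim\delta^{d+1}$.

The same substitution turns $\sum_\zeta\mathsf Z_\zeta$ into $X_{\tilde H}$. So the left side of \eqref{eq:formal} gives the Taylor expansion of $f\circ\psi_{\tilde H}$, again with an error $\lesssim\delta^{d+1}$. Hence $|\phi'_T-\psi_{\tilde H}|\lesssim\lambda^{-d}$ on $|y|\le2R$. Adding the three errors completes the proof.
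\end{proof}

\end{appendices}

\end{document}
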